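# Neighborhood Selection in Just-in-Time Models: An Arcsine Law and the Limits of Local Loss Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** Just-in-Time and lazy learning methods commonly choose the number of neighbors, between limits $k$ and $K$, by minimizing a local version of FPE, AIC, $C_p$ or leave-one-out cross-validation. Under mild conditions on the noise and the regressors, these rules are shown to be inconsistent when $k$ is fixed, however large the database is. If $k$ grows moderately and $K/k\to\infty$, the selected size divided by $k$ has a limit law that does not depend on the system. For rectangular windows its reciprocal follows the arcsine law. The results cover regressors independent of the noise and, for slowly growing or fixed $k$, geometrically mixing nonlinear ARX systems with Gaussian noise. For $N$ equidistant scalar data, Gaussian noise, a smooth non-degenerate function and $K=N$, the best $k=o(N)$ gives FPE-tuned local linear and quadratic fits the mean square errors $N^{-16/27}$ and $N^{-28/39}$, up to logarithms. Both are slower than the kernel rate $N^{-4/5}$. Finally, for Gaussian noise and regular designs, no rule that sees the outputs only through the local least squares losses makes the local fit rate optimal on two different Hölder classes.

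**Keywords:** Non-parametric identification, Nonlinear systems, Lazy learning, Model selection

## 1. INTRODUCTION

The problem studied here is to estimate the function $m$ in the non-linear system

$$y_t=m(\varphi_t)+e_t,\qquad t=1,\dots,N, \tag{1}$$

at a given operating point $x\in\mathbb R^n$. The noise is i.i.d. with zero mean and variance $\lambda$. The regression vector $\varphi_t$ may contain past inputs and outputs.

A *Just-in-Time* model (Cybenko, 1996) retrieves the $M$ data closest to $x$ and uses only those. Stenman, Nazin and Gustafsson (1997) analyzed such models with known Hessian and noise variance. They obtained the kernel rate $N^{-4/5}$ and expected that faster rates could be reached. To make the method operational, they proposed to fit a local polynomial with $d$ parameters, compute its mean squared residual $V_M$, and minimize Akaike's (1969) final prediction error

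$$V_M\,\frac{1+d/M}{1-d/M} \tag{2}$$

over $M$. They noted that (2) was designed for choosing $d$, and did not analyze its new use.

The same device, with other penalties or with leave-one-out residuals, is widely used. Examples are model-on-demand identification (Stenman, 1999), adaptive local regression (Loader, 1999), lazy learning and forecasting (Birattari *et al.*, 1999; Ben Taieb *et al.*, 2012), and process modeling (Cheng and Chiu, 2004). It is what allows these methods to dispense with a global tuning step.

The usual justification is that the expectation of (2) balances bias against variance. However, $V_M$ contains the average of $M$ squared noise terms. This average cancels when model orders are compared on the same data, but not when data sets are compared. Its fluctuation is of order $M^{-1/2}$, whereas the quantities to be balanced are of order $M^{-1}$.

This paper determines the consequences. The precise assumptions are given in the propositions.

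- The selected size stays of the order of the smallest admitted size $k$, and has a universal limit law, unless $k$ is far above the optimal size. For fixed $k$ the estimate is inconsistent (Propositions 4.1 and 4.2).
- The same holds, for small $k$, when the regressors are generated by a mixing system with Gaussian noise (Proposition 4.3).
- Tuning $k$ does not rescue (2). For equidistant scalar data and Gaussian noise we find the exact exponent of the best rate. For a smooth non-degenerate $m$ it is worse than the kernel rate for every degree $p\ge1$ (Proposition 5.2).
- Changing the penalty does not give adaptivity either. For Gaussian noise and regular designs we find, up to a logarithm, the best worst-case risks of all rules based on the sequence $(V_M)$ (Proposition 5.3).

To our knowledge, the minimizers of these criteria have not been analyzed asymptotically before.

Section 2 reviews related work and Section 3 defines the rules. Section 4 treats the selected size, and Section 5 the rates of convergence.

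## 2. NON-PARAMETRIC ESTIMATION

Let $\Sigma_s$ be the unit Hölder ball of order $s>0$. Its members have all derivatives of order at most $\lceil s\rceil-1$ bounded by one, and the highest ones are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant one. Write $\mathrm{MSE}=E(\hat m-m(x))^2$. The following benchmark is classical.

**Proposition 2.1.** Let the regressors form a regular grid in $[0,1]^n$, let $x$ be an interior point, and let the noise be Gaussian. Consider local polynomial fits of degree $p$, and $0<s\le p+1$.

(i) The minimax MSE over $\Sigma_s$ is of order $N^{-2s/(2s+n)}$. It is attained with $M\asymp N^{2s/(2s+n)}$.

(ii) There is a data-driven choice of $M$, not using $s$, whose MSE over $\Sigma_s$ is $O((\log N/N)^{2s/(2s+n)})$.

**Proof** Omitted. See (Stone, 1980), (Lepski, 1990) and (Goldenshluger and Nemirovski, 1997). □

The rule in (ii) compares the *estimates* obtained for different $M$. Local cross-validation in the sense of Vieu (1991) is asymptotically optimal, but it scores all candidates with the same validation weights. Fan and Gijbels (1995) derive the expectation of a criterion similar to (2), and integrate the criterion over an interval before minimizing it. None of these procedures is of the kind studied below.

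Three other lines of work are related. Woodroofe (1982) connected the *order* selected by AIC and $C_p$ on a fixed data set with the generalized arcsine laws. There the criterion has a linear drift, and the mechanism is different from ours. Blanchard *et al.* (2018) showed that the square-root fluctuation of a residual sum of squares limits residual-based stopping rules in inverse problems; see also (Averyanov and Celisse, 2020) for a global choice of the number of neighbors. The critical size $N^{4s/(4s+n)}$ that appears below reflects the detection boundary of Ingster (1993).

## 3. JUST-IN-TIME MODELS

Relabel the data so that the Euclidean distances $h_i=\|\varphi_i-x\|$ are non-decreasing, breaking ties without looking at the outputs. Let $\Omega_M$ consist of the first $M$ pairs $(y_i,\varphi_i)$. Let $\mathcal P$ be the polynomials of degree at most $p$, and $d=\dim\mathcal P$.

Fix a continuous non-increasing window $\kappa:[0,1]\to[0,1]$ with $\kappa(0)=1$, and put

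$$W_{iM}=\kappa(i/M),\qquad \bar W_M=\sum_{i\le M}W_{iM}.$$

Then $\bar W_M/M\to\bar\kappa=\int_0^1\kappa>0$. The local loss is

$$V_M=\min_{f\in\mathcal P}\ \frac1{\bar W_M}\sum_{i\le M}W_{iM}\,(y_i-f(\varphi_i))^2. \tag{3}$$

The *rectangular window* $\kappa\equiv1$ gives the loss in (2).

Two kinds of criteria $\Gamma_M$ are considered.

**Penalized loss.** Here $\Gamma_M=(1+\pi_M)V_M+\pi_M'$, where $\pi_M$ and $\pi'_M$ are fixed non-negative sequences that are $o(M^{-1/2})$. This includes FPE, generalized cross-validation, AIC ($1+\pi_M=e^{2d/M}$), BIC ($1+\pi_M=M^{d/M}$) and $C_p$ ($\pi'_M=2d\lambda/M$).

**Leave-one-out cross-validation.** Here the window is rectangular and

$$\Gamma_M=\frac1M\sum_{i\le M}\frac{\hat e_i^2}{(1-H_{ii})^2},$$

where $H$ is the hat matrix and $\hat e$ the residual vector of the fit on $\Omega_M$. We set $\Gamma_M=\infty$ if some $H_{ii}=1$. For this criterion we always assume:

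(L) If $j\to\infty$, $j=o(N)$ and $A$ is fixed, then with probability tending to one all $H_{ii}\le1/2$ for all $j\le M\le Aj$.

Condition (L) holds for regular grids, and for i.i.d. regressors whose density is continuous and positive at $x$. In both cases the rescaled neighbors fill a ball uniformly, so that $H_{ii}=O(1/M)$.

Given limits $d<k\le K\le N$ with $\bar W_k>0$, the selected size $\hat M$ is the smallest minimizer of $\Gamma_M$ over $k\le M\le K$. Both kinds of criteria satisfy $\Gamma_M\ge V_M$, and are unchanged if a constant is added to all outputs.

The final estimate is $\hat m=F_{\hat M}(\Omega_{\hat M})$. Of the measurable maps $F_M$ we require only that adding a constant to all outputs adds the same constant to $F_M$. This covers local polynomial fits. It also covers the optimized weights of Stenman *et al.* (1997), placed on the selected neighborhood and computed from the Hessian and noise variance estimated there.

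The local approximation error is

$$b_M=\min_{f\in\mathcal P}\ \max_{i\le M}|m(\varphi_i)-f(\varphi_i)|.$$

Throughout, $c$ and $C$ are positive constants that do not depend on $N$, $k$ or $M$.

## 4. ASYMPTOTIC PROPERTIES OF THE SELECTED NEIGHBORHOOD

The first result places no condition on $m$ outside the nearest $O(k)$ regressors.

**Proposition 4.1.** Let $\Gamma_M$ be any criterion from Section 3, and assume that:

(i) The noise is independent of the regressors, $Ee_i^6<\infty$, and $\nu^2=\operatorname{Var}(e_i^2)>0$.

(ii) $k\to\infty$ and $K/k\to\infty$ as $N\to\infty$.

(iii) $\sqrt k\,b_{Ak}^2\to0$ in probability for every fixed integer $A$.

Then, with $B$ a standard Brownian motion,

$$\frac{\hat M}{k}\ \Rightarrow\ \arg\min_{t\ge1}Z(t),\qquad Z(t)=\frac1t\int_0^t\kappa(u/t)\,dB(u), \tag{4}$$

and the minimizer is almost surely finite and unique. For the rectangular window,

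$$P\big(k/\hat M\le u\big)\ \to\ \frac2\pi\arcsin\sqrt u,\qquad 0\le u\le1. \tag{5}$$

**Proof** Condition on the regressors. Put

$$S_j=\sum_{i\le j}(e_i^2-\lambda),\qquad v_{jM}=W_{jM}-W_{j+1,M},$$

with $W_{M+1,M}=0$. The $v_{jM}$ are non-negative and sum to at most one. For any numbers $a_i$,

$$\sum_{i\le M}W_{iM}a_i=\sum_{j\le M}v_{jM}\sum_{i\le j}a_i. \tag{6}$$

Define $T_M=\sum_jv_{jM}S_j/\bar W_M$.

*Lower bound.* Consider the subspace of $\mathbb R^j$ spanned by the values of $\mathcal P$ and of $m$ at $\varphi_1,\dots,\varphi_j$. Let $Q_j$ be the squared norm of the projection of $(e_1,\dots,e_j)$ on it. Since $m-f$ lies in this subspace,

$$\sum_{i\le j}(y_i-f(\varphi_i))^2\ge\lambda j+S_j-Q_j\qquad\text{for all }f\in\mathcal P.$$

Let $Q_M^*=\max_{j\le M}Q_j$ and $S_M^*=\max_{j\le M}|S_j|$. By (6),

$$\Gamma_M\ge V_M\ge\lambda+T_M-Q^*_M/\bar W_M,\qquad |T_M|\le S_M^*/\bar W_M. \tag{7}$$

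The subspace has dimension at most $d+1$, so Rosenthal's inequality gives $EQ_j^3\le C$. Hence $EQ_M^*\le CM^{1/3}$. Doob's inequality gives $ES_M^*\le C\sqrt M$. Summing over dyadic ranges of $M$ we get, for every $L\ge k$,

$$E\max_{M\ge L}(\lambda-\Gamma_M)_+\le CL^{-1/2}. \tag{8}$$

*Upper bound.* Fix $A$. Let $f$ attain $b=b_{Ak}$, and put $g_i=m(\varphi_i)-f(\varphi_i)$. Inserting $f$ in (3) and using (6) gives, for $k\le M\le Ak$,

$$V_M\le\lambda+T_M+b^2+\frac2{\bar W_M}\max_{j\le Ak}\Big|\sum_{i\le j}g_ie_i\Big|.$$

The last term is $O_P(b/\sqrt k)$. By (iii), the last two terms are $o_P(k^{-1/2})$.

Next, $\Gamma_M-V_M=o_P(k^{-1/2})$ uniformly in this range. For a penalized loss this is immediate. For cross-validation, $\hat e=(I-H)(e+g)$, and when all $H_{ii}\le1/2$,

$$M(\Gamma_M-V_M)\le6\sum_iH_{ii}\hat e_i^2\le12\sum_iH_{ii}\big((I-H)e\big)_i^2+12Mb^2.$$

Since $\sum_iH_{ii}\le d$, the last sum has a bounded third moment. Its maximum over $M\le Ak$ is therefore $O_P(k^{1/3})$. Also $Mb^2=o_P(\sqrt k)$. Together with (7), this proves

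$$\max_{k\le M\le Ak}|\Gamma_M-\lambda-T_M|=o_P(k^{-1/2}). \tag{9}$$

*The limit process.* Let $\omega$ be the probability measure on $[0,1]$ with $\omega([u,1])=\kappa(u)$. The measures with mass $v_{jM}$ at $j/M$ converge weakly to $\omega$. Integration by parts gives $Z(t)=t^{-1}\int B(tu)\,\omega(du)$. Donsker's theorem and (9) now yield

$$\sqrt k\,\big(\Gamma_{\lfloor kt\rfloor}-\lambda\big)\ \Rightarrow\ (\nu/\bar\kappa)\,Z(t) \tag{10}$$

in the uniform topology on $[1,A]$.

The process $Z$ is continuous, and $Z(t)\to0$ almost surely as $t\to\infty$. The Gaussian process $\sqrt t\,Z(t)$ is stationary in $\log t$, and its correlations tend to zero. It is therefore ergodic and takes negative values on $[1,\infty)$. So $Z$ attains a negative minimum there.

A continuous Gaussian process on a $\sigma$-compact metric space with $\operatorname{Var}(Z(t)-Z(t'))>0$ for all $t\ne t'$ almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). The condition holds here, because the integrands $t^{-1}\kappa(u/t)$ for different $t$ differ near $u=0$.

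*The minimizer.* Given $\varepsilon>0$, (10) provides $A_0$ and $\eta>0$ such that, for large $N$,

$$P\Big(\min_{k\le M\le A_0k}\Gamma_M<\lambda-\eta/\sqrt k\Big)\ge1-\varepsilon. \tag{11}$$

By (8) and Markov's inequality, for $A\ge A_0$,

$$\limsup_N P(\hat M>Ak)\le\varepsilon+C/(\eta\sqrt A).$$

Thus $\hat M/k$ is tight. The continuous mapping theorem for the minimizer on $[1,A]$, followed by $A\to\infty$, gives (4).

For $\kappa\equiv1$ we have $Z(t)=B(t)/t=\tilde B(1/t)$, where $\tilde B$ is again a Brownian motion. By Lévy's theorem its minimizer on $[0,1]$ has the arcsine law, and (5) follows. □

If $m\in\Sigma_s$ with $s\le p+1$ and $h_M\asymp(M/N)^{1/n}$, then (iii) holds whenever $k=o(N^{4s/(4s+n)})$. This range extends polynomially beyond the optimal size in Proposition 2.1. Throughout it, the limit law of the selected size is independent of $m$, of the noise distribution and of the penalty. With a rectangular window, $\hat M\le2k$ has limiting probability one half.

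Validation on fresh data, also proposed by Stenman *et al.* (1997), behaves in the same way. Suppose that new outputs with independent noise $e'$ are available at the same regressors, and that $\Gamma_M$ is their mean squared error under the rectangular fit. Let $u$ be the error vector of that fit. Then

$$M\Gamma_M=\|e'\|^2+\|u\|^2+2u^Te',\qquad \|u\|^2\le Mb_M^2+\|He\|^2 .$$

Moreover $|2u^Te'|\le\|u\|^2+(u^Te')^2/\|u\|^2$, and the last term has a bounded third moment. So (8) and (9) hold with $e'$ in place of $e$, and (5) follows.

The next result transfers the conclusion to the estimate.

**Proposition 4.2.** Assume (i) of Proposition 4.1, and that the noise has an absolutely continuous density with finite Fisher information $\mathcal I$. Assume also one of the following:

(a) Conditions (ii) and (iii) of Proposition 4.1 hold.

(b) The limit $k$ is fixed, $K\to\infty$, $m$ is continuous at $x$, and $h_M\to0$ in probability for each fixed $M$.

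Then $\hat M=O_P(k)$, and every final estimate from Section 3 satisfies

$$\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\ P\big(|\hat m-m(x)|\le\varepsilon/\sqrt k\big)=0. \tag{12}$$

In particular, $\hat m$ is inconsistent in case (b).

**Proof** In case (a), $\hat M=O_P(k)$ by (4).

In case (b), $b_M\to0$ in probability for each fixed $M$. So there is a sequence $k'\to\infty$ such that (ii) and (iii) hold for every lower limit $k''\le k'$ that tends to infinity. Raising the lower limit cannot decrease $\hat M$. Hence $\hat M=O_P(k'')$ for every such $k''$. If $\hat M$ were not tight, we would have $P(\hat M>L_N)\ge\varepsilon$ along a subsequence for some $L_N\to\infty$. The choice $k''=\min(k',\lfloor\sqrt{L_N}\rfloor)$ contradicts this.

Now let $\hat m^L$ be the estimate obtained with upper limit $\min(K,L)$. It equals $\hat m$ on $\{\hat M\le L\}$. Given the regressors it is a function of $y_1,\dots,y_L$, and it increases by $a$ when $a$ is added to each of them.

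Such a shift changes the law of $(y_1,\dots,y_L)$ by at most $|a|\sqrt{L\mathcal I}/2$ in total variation. So the distribution function of $\hat m^L$ is Lipschitz with constant $\sqrt{L\mathcal I}/2$, and

$$P\big(|\hat m-m(x)|\le\varepsilon/\sqrt k\big)\le P(\hat M>L)+\varepsilon\sqrt{L\mathcal I/k}.$$

Take $L=Ak$, and let $N\to\infty$, $\varepsilon\to0$ and $A\to\infty$ in that order. □

Assumption (i) covers the equidistant design and nonlinear FIR systems with exogenous input. When $\varphi_t$ contains past outputs, the ordering of the neighbors depends on the noise, and a separate argument is needed.

**Proposition 4.3.** Assume that:

(i) The process $(y_t,\varphi_t)$ is strictly stationary and $\beta$-mixing with $\beta(\ell)\le Ce^{-c\ell}$, and $y_{t-1}$ is a component of $\varphi_t$.

(ii) The noise $e_t$ is Gaussian and independent of $\varphi_t$ and of all earlier data.

(iii) Near $x$, the regressor has a continuous positive density and $m$ is Lipschitz. The distances $\|\varphi_t-x\|$ are almost surely distinct.

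(iv) The limit $k$ is fixed or tends to infinity, $k\le N^{1/(n+3)}$, and $K/k\to\infty$.

Then $\hat M=O_P(k)$ and (12) holds. If $k\to\infty$, then (4) holds, and so does (5) for the rectangular window.

**Proof** Put $L=\lceil N^{2/(2n+5)}\rceil$. Choose $\ell=O(\log N)$ with $\beta(\ell)\le N^{-3}$. We use the coupling lemma of Berbee (1979): $j$ blocks of data separated by at least $\ell$ time steps are within total variation distance $j\beta(\ell)$ of independent copies.

*The nearest $L$ data.* Let $\mathcal B$ be the ball around $x$ with stationary probability $P_0=2L/N$. Its radius is $h\asymp P_0^{1/n}$. We show that the unordered set of data with $\varphi_t\in\mathcal B$ is, in total variation, asymptotically the same as for $N$ independent pairs with the stationary law.

Cut the time axis into blocks of length $a=\lfloor N^{1/3}\rfloor$, separated by gaps of length $\ell$. The probability of a visit to $\mathcal B$ in a gap or in the incomplete last block is $O(L\ell/a+aP_0)$, which tends to zero. The blocks may be replaced by independent copies.

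For $t'>t$, the regressor $\varphi_{t'}$ contains $y_{t'-1}$. By (ii), $P(\varphi_{t'}\in\mathcal B\mid\varphi_t)\le Ch$. Use this bound for lags below $\ell$ and the mixing condition for longer lags. The number $\mathcal N$ of visits in one block then satisfies

$$E\,\mathcal N(\mathcal N-1)\le\delta:=C\big(a\ell P_0h+a^2P_0^2+a^2N^{-3}\big).$$

For any set $\mathcal A\subset\mathbb R\times\mathcal B$, consider the probability that the block has exactly one visit and that this visit lies in $\mathcal A$. It differs from $aP((y_t,\varphi_t)\in\mathcal A)$ by at most $\delta$. The same is true for independent data. Summing over the blocks, the total variation distance is at most

$$CN\delta/a+o(1)\le C\big(L\ell h+L^2a/N\big)+o(1).$$

This tends to zero, because $L$ grows with an exponent that is at most $2/7$ and less than $1/(n+1)$.

The ball contains at least $L$ data with probability tending to one. The independent sample satisfies (L) and the assumptions of Proposition 4.2. In particular, $\sqrt k\,b_{Ak}^2=O_P(\sqrt k\,(k/N)^{2/n})\to0$. So the assertions hold with upper limit $\min(K,L)$. When $k\to\infty$, (11) holds as well.

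*Larger neighborhoods.* The sets

$$\{(y,\varphi):\ \|\varphi-x\|\le r,\ (y-f(\varphi))^2>u\},\qquad r\ge0,\ u\in\mathbb R,\ f\in\mathcal P,$$

form a class of finite Vapnik–Chervonenkis dimension. For at most $N$ independent data, the relative deviation inequality (Boucheron *et al.*, 2005, Theorem 5.1) says the following. With probability at least $1-N^{-2}$, the count in every such set differs from its mean $\mu$ by at most $C(\sqrt{\mu\log N}+\log N)$.

Apply this to each of the $\ell$ residue classes of times modulo $\ell$, using the coupling lemma. With probability tending to one, every count in the whole sample differs from its mean $\mu$ by at most $C(\sqrt\mu\log N+\log^2N)$.

Take a ball containing exactly $j\ge\log^2N$ regressors. Its mean count lies within $C\sqrt j\log N$ of $j$. For Gaussian noise, $P((e+z)^2>u)\ge P(e^2>u)$ for every real $z$. Integrating the counts over $0\le u\le U=4\lambda\log N$ therefore gives, for all $f\in\mathcal P$,

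$$\sum_{i\le j}(y_i-f(\varphi_i))^2\ge jE\min(e^2,U)-CU\sqrt j\log N\ge\lambda j-C\sqrt j\log^2N.$$

The final bound is trivially true for $j<\log^2N$ as well. By (6),

$$\Gamma_M\ge\lambda-C\log^2N/\sqrt L=\lambda-o(k^{-1/2})\qquad\text{for all }M\ge L.$$

If $k\to\infty$, comparison with (11) shows that $P(\hat M>L)\to0$. If $k$ is fixed, comparison with slowly growing lower limits gives $\hat M=O_P(1)$, as in Proposition 4.2. In both cases the upper limits $K$ and $\min(K,L)$ give the same result with probability tending to one. □

An example satisfying (i)–(iii) is the stationary autoregression $y_t=m(y_{t-1},\dots,y_{t-n})+e_t$, with Gaussian noise and $m$ bounded and Lipschitz.

## 5. RATES OF CONVERGENCE

We now ask whether a well chosen $k$, or a different rule, can repair the method. In this section the noise is Gaussian, $m$ is bounded and the window is rectangular. The estimate is $\hat m=\hat m_{\hat M}$, where $\hat m_M$ is the value at $x$ of the least squares polynomial on $\Omega_M$. Constants may depend on $\lambda$, and we take $\lambda=1$ in the proofs.

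The design is deterministic and *regular*. This means that for some fixed $M_0>d$ and all $M_0\le M\le N$,

$$h_M\asymp(M/N)^{1/n},\qquad f(\varphi)^2\le\frac CM\sum_{i\le M}f(\varphi_i)^2 \tag{13}$$

for all $f\in\mathcal P$ and $\|\varphi-x\|\le h_{\min(M+1,N)}$. The equidistant scalar design is regular with $M_0=p+2$. Only sizes $M\ge M_0$ are admitted.

### 5.1 Recursive residuals

For $i>M_0$, let $r_i$ be the standardized error in predicting $y_i$ from the fit on $\Omega_{i-1}$. Let $r_{d+1},\dots,r_{M_0}$ be orthonormal coordinates of the residual vector on $\Omega_{M_0}$. The recursive least squares identities (Brown *et al.*, 1975) state that the $r_i$ are independent $N(\mu_i,1)$ variables, independent of $\hat m_N$, and that

$$MV_M=\sum_{d<i\le M}r_i^2,\qquad \hat m_M=\hat m_N-\sum_{i>M}c_ir_i, \tag{14}$$

with deterministic $c_i$. Applied to noise-free data, the first identity gives

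$$D_M:=\sum_{d<i\le M}\mu_i^2=\min_{f\in\mathcal P}\sum_{i\le M}(m(\varphi_i)-f(\varphi_i))^2.$$

By (13), the weights of $\hat m_M$ and the coefficient $c_M$ are $O(1/M)$, and $|\mu_i|\le Cb_{\max(i,M_0)}$. The weights sum to one, so $\operatorname{Var}\hat m_M\ge1/M$. By (14) and Doob's inequality,

$$E\max_{M\ge L}(\hat m_M-E\hat m_M)^2\le C/L. \tag{15}$$

Write

$$MV_M=M-d+D_M+X_M,\qquad X_M=\sum_{d<i\le M}(r_i^2-1-\mu_i^2).$$

The increments of $X$ are independent, centered and uniformly sub-exponential. They have variance at least 2 and are bounded below by a constant $-c_0$.

By Bernstein's inequality and the Gaussian tail bound, there is an event $\mathcal G$ of probability at least $1-N^{-10}$ on which, for all $M$,

$$|X_M|\le z_M:=C\big(\sqrt{M\log N}+\log N\big),\qquad|\hat m_M-E\hat m_M|\le C\sqrt{\log N/M}. \tag{16}$$

Since $E\max_M\hat m_M^4\le C$, the complement of $\mathcal G$ contributes $O(N^{-5})$ to any MSE below.

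We need a standard type of estimate for the probability that the walk stays positive.

**Lemma 5.1.** Let $M_0\le k\le j/2$, $j\le N$ and $\gamma\ge j^{-1/2}$. For a suitable constant $A$,

$$P(X_i\ge-\gamma i-d\ \text{ for }k\le i\le j)\le C\gamma\sqrt k, \tag{17}$$

$$P(X_i>0\ \text{ for }k\le i\le j,\ \ X_j\le A\sqrt j)\ge c\sqrt{k/j}. \tag{18}$$

**Proof** For (17) we may assume that $\gamma\sqrt k$ is smaller than any given constant. Put $\theta=4\gamma$ and $Y_i=X_i+\gamma i+d+c_0$. From $e^{-z}\ge1-z+z^2/2-|z|^3/6$ we get

$$Ee^{-\theta(Y_{i+1}-Y_i)}\ge1+\theta^2/2 .$$

Let $\sigma$ be the first $i\ge k$ with $Y_i\notin[c_0,1/\theta]$, or $j$ if that is smaller. On $\{Y_k\ge c_0\}$ we have $Y_\sigma\ge0$, and optional stopping gives

$$E\Big[1-e^{-\theta Y_\sigma}+\frac{\theta^2}{2e}(\sigma-k)\ \Big|\ Y_k\Big]\le1-e^{-\theta Y_k}\le\theta Y_k .$$

On the event in (17), either $Y_\sigma>1/\theta$ or $\sigma=j$. In both cases the expression in brackets exceeds a positive constant. So the probability is at most $C\theta EY_k^+\le C\gamma\sqrt k$.

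For (18), let $\tau$ be the first $i\ge k$ with $X_i\le0$. Optional stopping gives

$$E[X_j;\tau>j]\ge EX_k^+\ge c\sqrt k,$$

where the last step uses $EX_k^2\ge ck$ and $EX_k^4\le Ck^2$. By (17), $P(\tau>i)\le C\sqrt{k/i}$. Hence

$$E[X_j^2;\tau>j]\le CE\min(\tau,j)\le C\sqrt{kj}.$$

The event $\{X_j>A\sqrt j\}$ thus contributes at most $C\sqrt k/A$ to $E[X_j;\tau>j]$. For large $A$, the rest is at least $c\sqrt k/2$. It is also at most $A\sqrt j$ times the probability in (18). □

### 5.2 The rate of the FPE rule

By (12), $k$ must be large. However, the arcsine law has a heavy tail, so a large $k$ also raises the chance of severe oversmoothing. The two effects balance at a non-standard rate.

**Proposition 5.2.** Let $p\ge1$ and $q=p+1$, and let $\bar q$ be the smallest even integer with $\bar q\ge q$. Assume that:

(i) The regressors are the points $i/N$, and $x\in(0,1)$ is a fixed point lying on the grid.

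(ii) $m\in C^{p+2}[0,1]$, $m^{(q)}(x)\ne0$ and $m^{(\bar q)}(x)\ne0$.

(iii) $\hat M$ minimizes (2) over $k\le M\le N$, where $M_0\le k=o(N)$.

Put $M_*=\lfloor N^{4q/(4q+1)}\rfloor$ and

$$\varrho(k)=\frac1k+\min\Big(1,\sqrt{k/M_*}\Big)\Big(\frac{M_*}N\Big)^{2\bar q}.$$

Then, for large $N$, $\mathrm{MSE}\ge c\,\varrho(k)$. If $k\le M_*$, then also $\mathrm{MSE}\le C\varrho(k)(\log N)^{2\bar q+1}$.

Consequently the best choice of $k$ gives, up to a logarithmic factor,

$$\mathrm{MSE}\asymp N^{-\alpha_p},\qquad\alpha_p=\frac{4(q+\bar q)}{3(4q+1)}. \tag{19}$$

Here $\alpha_1=16/27$, $\alpha_2=28/39$, and $\alpha_p\le28/39<4/5$ for all $p\ge1$.

**Proof** *Misfit and bias.* On the grid, the root mean square distance of $(\varphi-x)^q$ from $\mathcal P$ over $\Omega_M$ is of order $(M/N)^q$. Taylor's formula therefore gives

$$D_M\asymp M(M/N)^{2q}\asymp MM_*^{-1/2}(M/M_*)^{2q} \tag{20}$$

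when $M/N$ is below a small constant. Since $D_M$ is non-decreasing and $O(M)$, (20) extends to all $M$.

Let $\Delta_M=E\hat m_M-m(x)$. For odd $M$ with $M/N$ small, the neighborhood is symmetric, and $\hat m_M$ reproduces polynomials of degree less than $\bar q$. As $M\to\infty$ with $M/N\to0$,

$$\Delta_M/h_M^{\bar q}\to-P_{\bar q}(0)\,m^{(\bar q)}(x)/\bar q\,!,$$

where $P_{\bar q}$ is the monic Legendre polynomial. This limit is non-zero because $\bar q$ is even. For even $M$ we use $|\Delta_M-\Delta_{M-1}|=|c_M\mu_M|\le C(M/N)^q/M$. Since $M_*^2/N\to\infty$, it follows that

$$|\Delta_M|\le C(M/N)^{\bar q}+C/M\quad\text{for all }M, \tag{21}$$

$$|\Delta_M|\ge c(M/N)^{\bar q}\quad\text{for }M_*/2\le M=o(N). \tag{22}$$

*Very large sizes.* The criterion (2) equals

$$\Gamma_M=\Big(1+\frac dM\Big)\Big(1+\frac{D_M+X_M}{M-d}\Big). \tag{23}$$

Let $L=\max(k,\lceil M_*\log N\rceil)$. On $\mathcal G$, (16) and (20) give $D_M\gg|X_M|+d$ for $M\ge L$. So $\Gamma_M-1\asymp(M/N)^{2q}$ in this range. Hence

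$$\hat M\le CL=o(N)\quad\text{on }\mathcal G. \tag{24}$$

*Upper bound.* Let $2k\le j\le M_*$ and $\gamma=C\sqrt{\log N/j}$, and suppose that $\gamma\le1$. On $\mathcal G$ we have $\Gamma_M\ge1-\gamma$ for all $M\ge j$. If also $\hat M\ge j$, then $\Gamma_i\ge1-\gamma$ for all $k\le i\le j$. By (20), $D_i\le Ci/\sqrt j$ for these $i$, so (23) gives $X_i\ge-C\gamma i-d$. Now (17) yields

$$P(\hat M\ge j)\le C\sqrt{k\log N/j}.$$

This bound is trivial if $\gamma>1$ or $k\le j<2k$. Sum it over dyadic $j\le M_*$, and use (24) for the larger sizes. The result is

$$E(\hat M/N)^{2\bar q}\le C(\log N)^{2\bar q+1}\sqrt{k/M_*}\,(M_*/N)^{2\bar q}.$$

Together with (15) and (21), this proves the upper bound.

*Lower bound.* Suppose first that $k\le M_*/2$. By (18), with probability at least $c\sqrt{k/M_*}$ we have $X_i>0$ on $[k,M_*]$ and $X_{M_*}\le A\sqrt{M_*}$. Then $\Gamma_i>1$ on $[k,M_*]$.

The increment $X_{2M_*}-X_{M_*}$ is independent of this event. By the central limit theorem, it is below $-A'\sqrt{M_*}$ with probability bounded away from zero, for any fixed $A'$. Since $D_{2M_*}\le C\sqrt{M_*}$, a large $A'$ makes $\Gamma_{2M_*}<1$, and then $\hat M>M_*$.

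If $k>M_*/2$, then $\hat M>M_*/2$ surely. In all cases, therefore,

$$P(\hat M>M_*/2)\ge c\min\big(1,\sqrt{k/M_*}\big).$$

On the intersection of this event with $\mathcal G$, (22) and (24) give $|\Delta_{\hat M}|\ge c(M_*/N)^{\bar q}$. The stochastic error there is at most

$$C\sqrt{\log N/M_*}\asymp\sqrt{\log N}\,(M_*/N)^{2q},$$

which is of smaller order because $2q>\bar q$. This gives the second term of $\varrho$.

For $k>M_*/\log N$ the second term dominates $1/k$. For $k\le M_*/\log N$, Proposition 4.2 applies along every subsequence on which $k$ is constant or tends to infinity. It gives $\mathrm{MSE}\ge c/k$.

*Optimization.* The two terms of $\varrho$ balance when $k^{3/2}\asymp N^{2(q+\bar q)/(4q+1)}$. This $k$ is below $M_*$, and (19) follows. For even $q$ we have $\alpha_p<2/3$. For odd $q\ge3$, $\alpha_p$ is decreasing in $q$. □

A kernel estimator with bandwidth $N^{-1/5}$ has MSE $O(N^{-4/5})$ for the same functions. It thus beats the FPE-tuned fit of every degree $p\ge1$ by a power of $N$.

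### 5.3 Arbitrary rules based on the loss

Call $\hat M\in[M_0,N]$ a *loss rule* if it depends on the outputs only through the sequence $(V_M)_{M_0\le M\le N}$. It may use the regressors, the noise variance and independent randomization. Loss rules include minimization with arbitrary penalties and limits, stopping at a local minimum, and sequential tests of the residual variance. Define

$$\Psi_s(L)=\frac1L+\min\Big\{\Big(\frac LN\Big)^{2s/n},\ N^{-2s/(4s+n)}\Big\}.$$

**Proposition 5.3.** Let the design be regular and the noise Gaussian.

(a) For any loss rule, let $L$ be an integer median of $\hat M$ under $m=0$. Then, for every $0<s\le p+1$,

$$\sup_{m\in\Sigma_s}\mathrm{MSE}\ge c_s\Psi_s(L).$$

(b) For every $L\in[M_0,N]$ there is a loss rule, not depending on $s$, such that for every $0<s\le p+1$,

$$\sup_{m\in\Sigma_s}\mathrm{MSE}\le C_s\Psi_s(L)\sqrt{\log N}.$$

In particular, a sequence of loss rules can attain the rate $N^{-2s/(2s+n)}$, even up to logarithmic factors, for at most one value of $s$.

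**Proof** (a) By (14), the rule sees only the magnitudes $|r_i|$. Under $m=0$ the signs of the $r_i$ are symmetric, and independent of each other, of the magnitudes and of $\hat m_N$. So

$$E\hat m_{\hat M}^2=\operatorname{Var}\hat m_N+\sum_ic_i^2\,E[r_i^2;\hat M<i].$$

For $i>L$ the event $\{\hat M<i\}$ has probability at least $1/2$, and hence $E[r_i^2;\hat M<i]\ge c$. Therefore

$$E\hat m_{\hat M}^2\ge c\operatorname{Var}\hat m_L\ge c/L. \tag{25}$$

This settles the case of bounded $L$, so assume that $L$ is large. Let $\psi$ be a smooth function supported in the unit ball, with $0\le\psi\le1=\psi(0)$. For a small constant $\varepsilon$ put

$$h=\varepsilon\min\{(L/N)^{1/n},N^{-1/(4s+n)}\},\qquad a=c_s'h^s,\qquad m(\varphi)=a\,\psi\big((\varphi-x)/h\big),$$

where $c_s'$ is so small that $m\in\Sigma_s$. If $a^2\le C'/L$ for a large constant $C'$, then (25) proves the claim. Assume the opposite.

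At most $M_0+CNh^n$ regressors lie in the support of $m$. The weights of $\hat m_M$ are $O(1/M)$, so $|E\hat m_M|\le a/2$ for all $M\ge L$. Also

$$\sum_i\mu_i^4\le Ca^2D_N\le Ca^4(M_0+CNh^n)\le C\varepsilon^{4s}.$$

The likelihood ratio of $|r_i|$ with respect to $m=0$ is $e^{-\mu_i^2/2}\cosh(\mu_ir_i)$. Its second moment under $m=0$ is $\cosh(\mu_i^2)\le e^{\mu_i^4/2}$. For small $\varepsilon$, the laws of the whole sequence of magnitudes under $m$ and under $0$ are thus within $1/8$ in total variation. Hence $P_m(\hat M\ge L)\ge3/8$.

By (15), with probability at least $7/8$ we have $|\hat m_M-E\hat m_M|\le a/4$ for all $M\ge L$. Since $m(x)=a$, the error is at least $a/4$ with probability at least $1/4$. Together with (25), this proves (a).

(b) Call $j$ *accepted* if $jV_j\le j+2z_j$, with $z_j$ from (16). Let $\hat M$ be the largest $M\le L$ such that all $j\in[M_0,M]$ are accepted, or $M_0$ if there is none. On $\mathcal G$, every $j$ with $D_j\le z_j$ is accepted, and every accepted $j$ has $D_j\le3z_j+d$.

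Let $m\in\Sigma_s$ and $M_s=\lfloor c'N^{4s/(4s+n)}\rfloor$, with $c'$ small. For $j\le M_s$ we have $D_j\le Cj(j/N)^{2s/n}\le z_j$. So $\hat M\ge\min(L,M_s)$ on $\mathcal G$.

If $L\le M_s$, then $\hat M=L$ on $\mathcal G$, and the MSE is at most $C/L+C(L/N)^{2s/n}\le C\Psi_s(L)$.

If $L>M_s$, let $f_j$ be the fit to the noise-free data on $\Omega_j$. For $M_s\le j\le j'\le\min(2j,\hat M)$, the polynomial $f_j-f_{j'}$ is the projection of $m-f_{j'}$ on $\Omega_j$. By (13),

$$|f_j(x)-f_{j'}(x)|^2\le CD_{j'}/j\le C\sqrt{\log N/j}.$$

Summing along a doubling sequence from $M_s$ to $\hat M$ gives

$$|f_{\hat M}(x)-m(x)|\le C(M_s/N)^{s/n}+C(\log N/M_s)^{1/4}.$$

With (16), the MSE is at most $C\sqrt{\log N/M_s}\le C\Psi_s(L)\sqrt{\log N}$.

For the last assertion, note that $N^{-2s/(4s+n)}$ is polynomially larger than $N^{-2s/(2s+n)}$. By (a), optimality for $s$ forces $L=N^{2s/(2s+n)+o(1)}$. But $L$ does not depend on $s$. □

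Take $n=1$ and local cubic fits as an example. A loss rule that attains the optimal rate $N^{-8/9}$ on $\Sigma_4$ has worst-case MSE at least of order $N^{-4/9}$ on $\Sigma_2$, instead of $N^{-4/5}$. The rule in Proposition 2.1(ii) attains both optimal rates up to logarithms. By (14), the difference is that it uses the signs of the recursive residuals, which the loss discards.

## 6. CONCLUSIONS

The choice of neighborhood by local loss criteria has been analyzed at a fixed operating point. Under the assumptions of Section 4, the selected size is governed by the squared noise and by the lower limit of the search, and not by the system. With a fixed lower limit, the estimate is inconsistent.

For Gaussian noise, rectangular windows and the designs of Section 5, tuning the lower limit leaves the FPE rule polynomially slower than a kernel estimator. In that setting no other function of the local losses adapts to unknown smoothness.

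These conclusions concern the selection rules and not the Just-in-Time concept. They do not apply to rules that compare the estimates themselves, or that score all candidates on common data. For autoregressive data, the limit law has been proved only for $k\le N^{1/(n+3)}$, and the rates of Section 5 remain to be established there.
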